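# Limits of Priority Ranking in Transplant Allocation with Two Organ Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all donor organs are alike, the set of patient states that should be transplanted in the fluid model of a waiting list grows with the supply. Zou, Lederer and Rabinowitz (2020) rank patients by the order in which their states join this set. This study determines how badly that principle can fail with two organ types in equal supply, in the version of their model with $n$ health states and $T$ discrete waiting periods. For $n,T\ge3$ we construct a waiting list in which the optimal decision for one tenth of all patients reverses at least $(n-1)^{T-2}$ times as the supply grows. No waiting list requires more than $24nT(4n+1)^T$ reversals. If gains are bounded and a loss of $\varepsilon$ per patient is tolerated, the worst-case number over all $n$ and $T$ has order $\varepsilon^{-1/2}$. Deciding whether a given state ever receives the better organ type in an optimal allocation is NP-complete, already with four health states. The lower bounds and the hardness hold even if the second type gives every patient the same fixed fraction, say 99%, of the gain from the first.

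## 1. Introduction

### 1.1. Ranking by Order of Entry

Zou, Lederer and Rabinowitz (2020), hereafter ZLR, bound the long-term life gain on a lung transplant waiting list by optimizing over transplantation rates. The solution of this fluid problem is described by an allocable set of (health state, waiting time) pairs. With one organ type, their Theorem 4.3 shows that the set expands as the penalty on organ use falls. Each pair therefore enters at most once as organs become plentiful, and the order of entry is a priority ranking valid at every supply.

With several organ types there is one penalty for each type. ZLR prove monotonicity when all penalties fall by the same amount, and for one type when only its own penalty falls (Propositions 5.2 and 5.3). They note that monotonicity fails in general, and they report flips of priority in a synthetic example motivated by smoking and non-smoking donors.

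When the actual supply grows, the penalties need not follow either of these paths. One might still hope that each pair changes status only a few times, or that pairs could at least be ranked by their first entry. We show that neither is possible in general, the latter unless P = NP.

### 1.2. Previous Studies on Allocation and Parametric Optimization

Fluid models of organ allocation were studied by Zenios, Chertow and Wein (2000) and Akan et al. (2012). Arnosti et al. (2026) give performance guarantees for static priorities in matching with abandonment at given arrival rates. For one organ type, the ranking of ZLR is a relative of the index of Gittins (1979), which can be computed in polynomial time (see Gast, Gaujal and Khun, 2022).

The closest lower bounds concern network flows. Zadeh (1973) constructed minimum-cost flows that change exponentially often as the flow value grows. Disser and Skutella (2018) showed that deciding whether a parametric flow ever uses a given arc is NP-hard. We borrow their idea of perturbing an exponential counter so that it tests subset sums. Those networks have a growing number of capacity constraints, whereas the problem here is the stopping of a Markov chain under just two. A contrast between one and two parameters is also known for monotone minimum cuts. These are nested for one parameter (Gallo, Grigoriadis and Tarjan, 1989) and can be exponentially many for two (Allman, Lo and McCormick, 2022).

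Our counter composes triangular waves, as Montúfar et al. (2014) and Telgarsky (2016) do for neural networks. Their constructions use negative weights. A Bellman recursion has none, and in this respect resembles the monotone networks studied by Bakaev et al. (2025). The order $\varepsilon^{-1/2}$ for the number of pieces of an approximate solution path is familiar from Mairal and Yu (2012) and Giesen et al. (2012), and our upper bound of that order is the standard interpolation argument.

### 1.3. Overview of Model and Results

We use discrete waiting time, as ZLR do in their computations, and give the two organ types equal supplies, as in their example. Section 2 sets out the fluid problem. Section 3 gives lower and upper bounds on the number of reversals, for both optimal and nearly optimal allocations. Section 4 shows that first entry is NP-complete to decide. Section 5 draws a consequence for the single-type index. All proofs are in the Appendix.

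## 2. The Waiting List with Two Organ Types

### 2.1. Formulation of the Optimization Problem

The living health states are $1,\dots,n$ and the waiting periods are $s=1,\dots,T$. Patients are listed in period 1 with state distribution $p$. A patient who is not transplanted in period $s$ moves according to a substochastic matrix $P_s$, whose missing mass represents death. We set $P_T=0$.

Transplanting an organ of type $w\in\{1,2\}$ at the pair $(i,s)$ gives expected life gain $\mu_i^{(w)}(s)\ge0$. For $\kappa\in(0,1)$, call the model *$\kappa$-proportional* if $\mu_i^{(2)}(s)=\kappa\mu_i^{(1)}(s)$ at every pair.

Each type supplies $\rho$ organs per listed patient. Organs are scarce, so $0<\rho<1/2$. A transplantation rate $\Psi\ge0$ determines occupancies $\pi$ by

$$\pi(1)=p,\qquad \pi(s+1)=\big(\pi(s)-\Psi^{(1)}(s)-\Psi^{(2)}(s)\big)P_s .$$

The rate is *feasible* if $\Psi^{(1)}+\Psi^{(2)}\le\pi$ and $|\Psi^{(w)}|:=\sum_{i,s}\Psi_i^{(w)}(s)\le\rho$ for both $w$. Its gain is

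$$G(\Psi)=\sum_{w,i,s}\Psi_i^{(w)}(s)\,\mu_i^{(w)}(s).$$

The largest feasible gain $G^*(\rho)$ is the upper bound of ZLR.

### 2.2. Penalties and Allocable Sets

For penalties $c=(c_1,c_2)$, define the continuation value $C$ and the value $V$ by

$$C_i(s)=\sum_jP_s(i,j)V_j(s+1),\qquad V_i(s)=\max\big\{C_i(s),\ \mu_i^{(1)}(s)-c_1,\ \mu_i^{(2)}(s)-c_2\big\}.\tag{1}$$

The three terms correspond to waiting and to the two transplants. An action is *best* if it attains the maximum. The allocable set of ZLR for type $w$ consists of the pairs at which type $w$ is the only best action.

Let $D(c)=\sum_ip_iV_i(1)$. Summing the occupancy equations against $V$ gives

$$\begin{aligned}D(c)+\rho(c_1+c_2)-G(\Psi)={}&\sum_wc_w\big(\rho-|\Psi^{(w)}|\big)+\sum_{w,i,s}\Psi_i^{(w)}(s)\big(V_i(s)-\mu_i^{(w)}(s)+c_w\big)\\&+\sum_{i,s}\big(\pi_i(s)-\Psi_i^{(1)}(s)-\Psi_i^{(2)}(s)\big)\big(V_i(s)-C_i(s)\big).\end{aligned}\tag{2}$$

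For feasible $\Psi$ and $c\ge0$, every term on the right is nonnegative. By linear programming duality,

$$G^*(\rho)=\min_{c\ge0}\{D(c)+\rho(c_1+c_2)\}.\tag{3}$$

We say that a minimizer *clears* the supply $\rho$. At a clearing $c$, identity (2) shows that an optimal rate uses only best actions.

## 3. Reversals as the Supply Grows

An *$\varepsilon$-optimal plan* assigns to every $\rho\in(0,1/2)$ a feasible rate with gain at least $G^*(\rho)-\varepsilon$.

**Definition 3.1.** A plan has *$k$ reversals* at the pair $(i,s)$ for type $w$ if there are supplies $\rho_0<\dots<\rho_k$ at which $\pi_i(s)>0$ and the fraction $\Psi_i^{(w)}(s)/\pi_i(s)$ is alternately at least $3/4$ and at most $1/4$, starting with either. Let $R_\varepsilon$ be the least $k$ such that some $\varepsilon$-optimal plan has at most $k$ reversals at every pair and for each type.

Since $R_\varepsilon$ is a minimum over plans, it counts only reversals that no choice among tied solutions can avoid.

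**Theorem 3.2.** *Let $n,T\ge3$ and $\kappa\in(0,1)$, and put*

$$\varepsilon_0=\frac{\kappa(1-\kappa)}{800\,(60n^2T)^{T-2}}.$$

*There is a $\kappa$-proportional model with gains at most $11$, with $P_1=\dots=P_{T-2}$ and with $p_2=1/10$, in which every $\varepsilon_0$-optimal plan has $(n-1)^{T-2}$ reversals at the pair $(2,1)$ for type 1.*

Three health states thus suffice for $2^{T-2}$ reversals. With nine states and 100 periods, the dimensions of the example in ZLR, the worst case is at least $8^{98}$.

The mechanism can be described informally. Nine tenths of the patients form a class that is only partly transplanted at listing, so the penalties must keep this class indifferent. That holds one average of later values fixed. When an average of two quantities is fixed, a rise in one is a fall in the other. The recursion (1), which only averages and takes maxima, can therefore imitate subtraction. Each period uses this to form a triangular wave with $n-1$ pieces, and $T-2$ such waves are composed.

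The next result shows that the construction is close to extremal.

**Theorem 3.3.** *In every model with two organ types and gains at most $\bar\mu>0$,*

$$R_0\le24nT(4n+1)^T\qquad\text{and}\qquad R_\varepsilon\le4\Big\lceil\sqrt{\bar\mu/\varepsilon}\,\Big\rceil\quad(\varepsilon>0).$$

For $n\ge3$, the worst-case growth factor of $R_0$ per period therefore lies between $n-1$ and $4n+1$. Taking $T=3$ in Theorem 3.2 shows that the order $\varepsilon^{-1/2}$ is attained for each fixed $\kappa$.

Small models nearly attain this order too. Fix an integer $k\ge1$, take $n=T^k$, and let $T\to\infty$. Theorem 3.2 then gives $\varepsilon_0^{-k/(2k+1)+o(1)}$ reversals with at most $(\log(1/\varepsilon_0))^{k+1}$ pairs.

*Remark.* Exponentially many reversals also occur in continuous time, with $nT$ health states. Treat each pair $(i,s)$ as a state with constant gains, left at rate one according to $P_s$, and end all lives at waiting time $T'$.

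The total transplant masses of a feasible continuous-time rate form a feasible discrete rate with the same gain, because the horizon only removes patients. Conversely, applying the fractions of a feasible discrete rate on entry to each state is feasible. It loses at most 11 times the probability that a sum of $T$ unit exponentials reaches $T'$. For large $T'$, optimal continuous-time rates thus yield an $\varepsilon_0$-optimal discrete plan, and Theorem 3.2 applies to it.

## 4. Computing the Order of Entry

Even when pairs leave the allocable set, one could try to rank them by first entry. Define the *entry point* $e(i,s)$ as the infimum of the supplies $\rho\in(0,1/2)$ at which some optimal rate has $\Psi_i^{(1)}(s)>0$. Put $e(i,s)=\infty$ if there is no such supply.

**Theorem 4.1.** *Fix a rational $\kappa\in(0,1)$. Given a model with rational data written in binary and a pair $(i,s)$, deciding whether $e(i,s)<\infty$ is NP-complete. This remains so for $\kappa$-proportional models with four health states, gains at most $11$, and $(i,s)=(2,1)$.*

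Unless P = NP, no polynomial-time algorithm computes the entry points or approximates them within any factor.

The difficulty does not come from ties. In the positive instances of the reduction, there is a supply at which every optimal rate gives type 1 to all patients at $(2,1)$. In the negative instances, no optimal rate gives it to any of them at any $\rho\in(0,1/2)$.

## 5. Sensitivity of the Single-Type Index

With one organ type and a scalar penalty $c$, the allocable set is $\mathcal A_c=\{(i,s):\mu_i(s)-c>C_i(s)\}$. A patient uses at most one organ, so $C_i(s)+c$ is nondecreasing in $c$. Hence each pair has an index $I(i,s)\ge0$ such that, for $c\ge0$, it is allocable exactly when $c<I(i,s)$. This index gives the ranking of ZLR.

The ranking does not depend on the supply, but it can depend very irregularly on one estimated gain.

**Corollary 5.1.** *For $n,T\ge3$ there is a single-type model in which $I(2,1)-I(1,1)$ changes sign at least $(n-1)^{T-2}$ times as the gain $\mu_2(T)$ increases and all other data stay fixed.*

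## 6. Concluding Remarks

The nestedness behind the ranking of ZLR does not survive a second organ type, even one that is nearly identical to the first. A decision can reverse exponentially often, and its first occurrence is NP-hard to locate.

These are worst-case statements about the fluid problem, and they make no claim about models fitted to registry data. At one given supply the optimum is still a linear program. The three-stage procedure of ZLR, which calibrates the penalties to one supply and then moves them along straight lines, is not affected by Theorem 4.1.

By Theorem 3.3, exponentially many reversals can only be forced at exponentially small tolerance. The hardness proof likewise uses numbers with many digits. We do not know whether two health states allow exponentially many reversals, or whether three suffice for hardness.

## Appendix: Proofs of Main Technical Results

### Elements Common to Both Constructions

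Both models are $\kappa$-proportional, so "gain" below means the type 1 gain. Put

$$\theta=3+\kappa,\qquad\delta=\frac{\kappa(1-\kappa)}{20},\qquad \mathcal B=\{(3-2\kappa+d_1,\ \kappa+d_2):|d_1|,|d_2|\le5\delta\}.$$

The two models share the following features.

- The initial distribution is $p=(9/10,1/10,0,\dots)$.
- In period $T$, states $1,2,3$ have gains $0,\ 2,\ 3+8\kappa$. Other states have gain zero.
- Each row of $P_{T-1}$ is $u^*=(\tfrac14,\tfrac12,\tfrac14,0,\dots)$ or $v^*=(\tfrac7{10},0,\tfrac3{10},0,\dots)$.
- Before period $T$, every gain is zero or lies in $[\theta-2\delta,\theta]$.

Each model has a scale $\sigma\in(0,\delta]$. A pair has *level* $b$ if its gain is $\theta+\sigma b$. Define standardized values

$$\hat V=(V+c_1-\theta)/\sigma,\qquad \hat C=(C+c_1-\theta)/\sigma .$$

For every $c\ge0$, three rules follow from (1).

1. If a transition row sums to one, $\hat C$ is the corresponding average of the next period's $\hat V$.
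2. At a pair with zero gain, $\hat V=\hat C$.
3. At a pair of level $b$ where type 1 is at least as good as type 2, $\hat V=\max(\hat C,b)$.

At gain $g$, the advantage of type 1 over type 2 is

$$(1-\kappa)g-c_1+c_2,\tag{4}$$

which is strictly increasing in $g$.

**Lemma A.1.** *Let $c\in\mathcal B$.*

*(a) At zero gain, waiting is the only best action. At a gain $g\ge\theta-2\delta$, we have $g-c_1>0$ and (4) is at least $8\delta$. At $(2,T)$, type 2 is the only best action.*

*(b) The standardized continuation values of the rows $u^*$ and $v^*$ are, respectively,*

$$z=\frac{3d_1-2d_2}{4\sigma},\qquad x=\frac{7d_1}{10\sigma}.\tag{5}$$

*Every $(z,x)$ with $|z|,|x|\le\delta/\sigma$ is attained at an interior point of $\mathcal B$, which depends affinely on $(z,x)$.*

*Proof.* Both penalties are positive, which gives the first assertion. In $\mathcal B$, expression (4) equals $(1-\kappa)(g-3)-d_1+d_2$. For $g\ge\theta-2\delta$ this is at least $20\delta-2\delta-10\delta$, and $g-c_1\ge3\kappa-7\delta>0$. For $g=2$ it is at most $-(1-\kappa)+10\delta<0$, while $2\kappa-c_2=\kappa-d_2>0$.

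The values of states $1,2,3$ in period $T$ are thus $0$, $\kappa-d_2$ and $10\kappa-d_1$, which gives (5). The inverse of (5) is $d_1=10\sigma x/7$, $d_2=15\sigma x/7-2\sigma z$. Both have absolute value at most $29\delta/7<5\delta$. ∎

We will verify the following condition in each model.

**(H)** With probability at least $9/10$, a patient who waits at $(1,1)$ visits only pairs of zero gain in periods $2,\dots,T-1$, and in period $T-1$ is in a state with row $u^*$.

**Lemma A.2.** *Assume (H). If $c\in\mathcal B$ and both waiting and type 1 are best at $(1,1)$, then $c$ clears some supply in $(0,1/2)$.*

*Proof.* Give type 1 to a fraction $\phi$ of the patients at $(1,1)$ and let the rest wait. Use a fixed best action at every other pair. The difference $|\Psi^{(1)}|-|\Psi^{(2)}|$ is affine in $\phi$, and at $\phi=1$ it is at least $0.9-0.1>0$.

By Lemma A.1(a), a patient following a path in (H) receives type 1, type 2, or nothing, with probabilities $1/4$, $1/2$, $1/4$. At $\phi=0$ the difference is therefore at most

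$$0.9\,(-0.9/4+0.1)+0.1<0 .$$

So for some $\phi\in(0,1)$ the two types are used in the same amount $\rho$. Some patients are transplanted and some never are, so $0<\rho<1/2$. The right side of (2) vanishes for this rate, and hence $c$ attains the minimum in (3). ∎

### Proof of Theorem 3.2

**The model.** Put

$$K=10nT,\qquad r_s=(6nK)^{s-1},\qquad \Delta_s=6Kr_{s-1}=r_s/n,\qquad \sigma=\delta/r_{T-1}.$$

Then $\varepsilon_0=\sigma/40$. Let $\omega_i=2$ for $2\le i<n$ and $\omega_n=1$. Sums over odd or even $i$ below range over $2\le i\le n$. Put

$$\beta=K+\sum_{i\text{ odd}}\omega_i,\qquad\alpha=K+\sum_{i\text{ even}}\omega_i .$$

Each of these sums is at most $n$, so $\alpha,\beta\le1.1K$.

For $s\le T-2$ the transitions are as follows.

- State 1 moves to state 1 with probability $K/\beta$, and to each odd $i\ge3$ with probability $\omega_i/\beta$.
- Every other state moves to state 1 with probability $K/\alpha$, and to each even $i$ with probability $\omega_i/\alpha$.

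In period $T-1$, state 1 has row $u^*$ and all other states have row $v^*$.

All pairs in period 1 have level 0. For $2\le s\le T-1$, state 1 has gain zero, and each state $i\ge2$ has level $b_i(s)=-(i-\tfrac32)\Delta_s$. Since $|b_i(s)|<r_s$, these gains lie in $[\theta-\delta,\theta]$. In each period $s\le T-2$, state 1 is left with probability at most $n/K=1/(10T)$, so (H) holds.

**The recursion.** For $c\in\mathcal B$ and $s\le T-1$, let $z_s=\hat C_1(s)$, and let $x_s$ be the common value of $\hat C_i(s)$ for $i\ge2$. For $2\le s\le T-1$,

$$\begin{aligned}\beta z_{s-1}&=Kz_s+\sum_{i\text{ odd}}\omega_i\max\{x_s,b_i(s)\},\\ \alpha x_{s-1}&=Kz_s+\sum_{i\text{ even}}\omega_i\max\{x_s,b_i(s)\}.\end{aligned}\tag{6}$$

Subtracting gives $\alpha x_{s-1}-\beta z_{s-1}=Z_s(x_s)$, where

$$Z_s(x)=\sum_{i=2}^n(-1)^i\omega_i\max\{x,b_i(s)\}.$$

For $l=0,\dots,n-2$, let $J_{s,l}$ be the open interval of length $\Delta_s$ centered at $-l\Delta_s$. On this interval, $x>b_i(s)$ exactly when $i\ge l+2$. So $Z_s$ has slope $\sum_{i\ge l+2}(-1)^i\omega_i=(-1)^l$ there. Also $Z_s(x)=x$ on $J_{s,0}$. By continuity,

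$$Z_s(x)=(-1)^l(x+l\Delta_s)\qquad(x\in J_{s,l}).$$

**Inverting the recursion.** Suppose $|z_{s-1}|,|x_{s-1}|\le r_{s-1}$. Then $|\alpha x_{s-1}-\beta z_{s-1}|\le2.2Kr_{s-1}<\Delta_s/2$. For each $l$, therefore, (6) has a solution with

$$x_s=-l\Delta_s+(-1)^l(\alpha x_{s-1}-\beta z_{s-1})\in J_{s,l}$$

and with $z_s$ given by the first equation of (6). This solution is affine in $(z_{s-1},x_{s-1})$. It satisfies $|x_s|\le r_s$ and $|z_s|\le1.1r_{s-1}+nr_s/K\le r_s$.

Start from the segment $z_1=0$, $-1\le x_1\le1$. Choose one $l$ for each $s=2,\dots,T-1$, and finish with Lemma A.1(b). This produces $N=(n-1)^{T-2}$ segments of penalties in the interior of $\mathcal B$. On each of them, $z_1=0$ and $x_1$ runs from $-1$ to $1$. The segments are disjoint, because $c$ determines every $x_s$ and hence every chosen $l$.

**Ordering by supply.** By (5), moving $c$ in the direction $(1,-1)$ strictly increases both $z_{T-1}$ and $x_{T-1}$. By (6), it strictly increases $z_1$. Thus $c_1+c_2$ is one-to-one on $\{c\in\mathcal B:z_1=0\}$, and it maps the $N$ segments to disjoint intervals.

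List the segments in decreasing order of $c_1+c_2$. Take both ends of the first, in that order. From each later segment, take the end whose $x_1$ is opposite to that of the previously chosen point. This gives points $c^0,\dots,c^N$ along which $c_1+c_2$ strictly decreases and $x_1$ alternates between $1$ and $-1$.

Since $z_1=0$ at each $c^k$, Lemma A.2 shows that $c^k$ clears some $\rho_k\in(0,1/2)$. If $c$ clears $\rho$ and $c'$ clears $\rho'$, adding the two optimality inequalities from (3) gives

$$(\rho-\rho')(c_1+c_2-c_1'-c_2')\le0 .$$

Hence $\rho_0\le\dots\le\rho_N$.

**The reversals.** Let $\Psi$ be $\varepsilon_0$-optimal at $\rho_k$, and let $f=10\Psi_2^{(1)}(1)$ be the fraction given type 1 at $(2,1)$. At $c^k$, the right side of (2) is at most $\sigma/40$.

If $x_1=1$, type 1 falls short of waiting by $\sigma$ at this pair. Then $\sigma f/10\le\sigma/40$, so $f\le1/4$.

If $x_1=-1$, type 1 exceeds waiting by $\sigma$ and exceeds type 2 by at least $8\delta\ge\sigma$. Then $\sigma(1-f)/10\le\sigma/40$, so $f\ge3/4$.

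An optimal rate cannot satisfy both conclusions, so consecutive $\rho_k$ are distinct. Every $\varepsilon_0$-optimal plan therefore has $N$ reversals. ∎

### Proof of Theorem 3.3

**Interpolation.** Divide $[0,1/2]$ into $M$ intervals. Choose optimal rates at their endpoints and interpolate linearly. The resulting plan is feasible, and its gain is the linear interpolant of $G^*$.

On each interval, a transplanted fraction is a ratio of affine functions of $\rho$, so it is monotone where its denominator is positive. An interval thus contains at most two supplies of an alternating sequence. The plan has fewer than $2M$ reversals at any pair and type.

**The bound on $R_\varepsilon$.** The function $G^*$ is concave and nondecreasing, with $0\le G^*(\rho)\le2\bar\mu\rho$. Its slopes therefore lie in $[0,2\bar\mu]$. Let $k=\lceil\sqrt{\bar\mu/\varepsilon}\rceil$. Cut $[0,1/2]$ at the multiples of $1/(2k)$, and also where the slope passes a multiple of $2\bar\mu/k$. This gives at most $2k$ intervals. On each, the interpolation error is at most the length times the range of slopes, hence at most $\bar\mu/k^2\le\varepsilon$.

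**The bound on $R_0$.** It suffices to show that $G^*$ has at most $12nT(4n+1)^T$ linear pieces.

Regard (1) as defined for all $c\in\mathbb R^2$. Every $C_i(s)$ and $V_i(s)$ is a maximum of finitely many affine functions of $c$. We construct families of lines $\mathcal L_s$ such that all $V_i(s)$ are locally affine off $\bigcup\mathcal L_s$. Start with $\mathcal L_{T+1}=\emptyset$.

Suppose $\mathcal L_{s+1}$ has $L$ lines. For each $i$ and $w$, the set $\{c:C_i(s)\le\mu_i^{(w)}(s)-c_w\}$ is a convex polyhedron. It has no extreme point where $C_i(s)$ is locally affine. A line contains at most two extreme points of a convex set. So this polyhedron has at most $2L$ extreme points, and its boundary is covered by at most $2L+2$ lines.

Form $\mathcal L_s$ by adding these lines to $\mathcal L_{s+1}$, together with the $n$ lines on which the two transplant terms in (1) are equal. Off $\bigcup\mathcal L_s$, a best action in period $s$ can be chosen locally constant, so the required property holds. Since $|\mathcal L_s|\le L+n(4L+5)$, induction gives

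$$|\mathcal L_1|+\tfrac54\le\tfrac54(4n+1)^T .$$

After adding the two coordinate axes, there are at most $2(4n+1)^T$ lines.

Intersect one of these lines with the quadrant $c\ge0$. By convexity, the points where type $w$ is best at $(i,s)$ form a closed interval, possibly empty. Mark the endpoints of these intervals and of the intersection itself. There are at most $4nT+2\le6nT$ marks. Near an unmarked point of the line, one choice of best actions serves at all pairs, so $D$ is affine along the line there.

For $\rho>0$, the minimizers in (3) form a compact convex set, because $D\ge0$. Take an extreme point of this set. The objective cannot be affine on a segment of the quadrant having this point in its interior, since it would then be constant on that segment. So the point lies on one of our lines and is marked. Thus $G^*$ is the minimum of at most $12nT(4n+1)^T$ affine functions of $\rho$. ∎

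### Proof of Theorem 4.1

**Membership in NP.** A feasible rate is optimal exactly when it satisfies complementary slackness with a feasible solution of the dual linear program. Guess one tight inequality from each complementary pair. What remains, together with $0<\rho<1/2$ and $\Psi_i^{(1)}(s)>0$, is a system of weak and strict linear inequalities in $\rho$, $\Psi$ and the dual variables. It can be decided in polynomial time.

**The model.** We reduce from Subset Sum, which is NP-complete (Garey and Johnson, 1979). The input consists of positive integers $a_1,\dots,a_m$ and $t$, with $t\le a:=\sum_ja_j$. The question is whether $\sum_ja_jl_j=t$ for some $l\in\{0,1\}^m$. Put

$$T=m+4,\quad K=20T,\quad r_j=(15Ka)^j,\quad\Delta_j=12Ka\,r_{j-1},\quad\sigma=\delta/r_m,$$

$$\lambda_j=\frac{K}{K+1}\cdot\frac{2^{j-1}a_j}{\Delta_j}\le\frac1{12K}.$$

Define probability vectors on four states by

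$$u=\frac{(K,0,1,0)}{K+1},\qquad v=\frac{(K,2,0,0)}{K+2},\qquad u_j=u+\big(-\tfrac12-\lambda_j,\ 0,\ \lambda_j,\ \tfrac12\big).$$

Let $b^*=-r_m-t/6+1/18$, so that $-2r_m<b^*<-r_m$.

Each entry of the table gives a level and then a transition row. The symbol $\circ$ means zero gain, and $\mathbf e_i$ is a unit vector. Unused pairs have zero gain and lead to death.

| Period | State 1 | State 2 | State 3 | State 4 |
|---|---|---|---|---|
| $1$ | $-t/3;\ \mathbf e_1$ | $b^*;\ (\mathbf e_2+\mathbf e_3)/2$ | unused | unused |
| $2$ | $\circ;\ \mathbf e_1$ | $\circ;\ (\mathbf e_2+\mathbf e_3+\mathbf e_4)/3$ | $-2r_m$; death | unused |
| $3$ | $\circ;\ (u+v+u_1)/3$ | $0;\ u$ | $0;\ v$ | $-t;\ u_1$ |
| $j+3,\ 1\le j<m$ | $\circ;\ u$ | $-\Delta_j/2;\ v$ | $\circ;\ v$ | $\circ;\ u_{j+1}$ |
| $m+3$ | $\circ;\ u^*$ | $-\Delta_m/2;\ v^*$ | $\circ;\ v^*$ | $\circ;\ u^*$ |

All data have polynomial length. Each of $u,v,u_j$ puts mass at most $2/K$ on $\{2,3\}$. A patient who waits at $(1,1)$ therefore stays in $\{1,4\}$ through period $T-1$ with probability at least $1-2m/K\ge9/10$. This proves (H).

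Call $c\ge0$ *regular* if type 1 is at least as good as type 2 at $(2,1)$. Every $c\in\mathcal B$ is regular. Apart from the levels at $(2,1)$ and $(3,2)$, every level in the table exceeds $b^*$. By (4), type 1 is strictly better than type 2 at all those pairs whenever $c$ is regular.

**The recursion computes subset sums.** Let $c$ be regular. Write $(z_0,x_0,y_0)$ for the values of $\hat C$ at states $2,3,4$ in period 3. For $1\le j\le m$, write $(z_j,x_j,y_j)$ for its values at states $1,2,4$ in period $j+3$. Then $y_m=z_m$, and

$$(K+1)z_{j-1}=Kz_j+x_j,\qquad(K+2)x_{j-1}=Kz_j+2\max\{x_j,-\Delta_j/2\},\tag{7}$$

$$y_{j-1}-z_{j-1}=\tfrac12(y_j-z_j)+\lambda_j(x_j-z_j).\tag{8}$$

Put $\zeta_j=(K+2)x_{j-1}-(K+1)z_{j-1}$. Subtracting the equations in (7) gives $\zeta_j=|x_j+\Delta_j/2|-\Delta_j/2$.

Suppose $|z_{j-1}|,|x_{j-1}|\le r_{j-1}$. Then $|\zeta_j|\le(2K+3)r_{j-1}<\Delta_j/2$, so (7) has exactly two solutions:

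$$x_j=-l_j\Delta_j+(-1)^{l_j}\zeta_j,\qquad z_j=\frac{(K+1)z_{j-1}-x_j}{K},\qquad l_j\in\{0,1\}.\tag{9}$$

Both satisfy $|x_j|\le\Delta_j+3Kr_{j-1}\le r_j$ and $|z_j|\le2r_{j-1}+r_j/K\le r_j$. Moreover,

$$\lambda_j(x_j-z_j)=2^{j-1}a_j\,\frac{x_j-z_{j-1}}{\Delta_j}=2^{j-1}a_j(-l_j+\eta_j),\qquad|\eta_j|\le\frac{2K+4}{12Ka}\le\frac1{4a}.$$

Now iterate (8) and use $y_m=z_m$. Whenever $|z_0|,|x_0|\le1$, the choices $l_j$ in (9) satisfy

$$\Big|y_0-z_0+\sum_ja_jl_j\Big|\le\frac14.\tag{10}$$

**The decisions at listing.** With $x^+=\max(x,0)$, put

$$S=z_0+x_0+(y_0+t),\qquad S_+=z_0^++x_0^++(y_0+t)^+ .$$

Always $\hat V_3(2)\ge-2r_m$, with equality in $\mathcal B$ by Lemma A.1(a). For regular $c$, the first three rows of the table therefore give

$$\hat C_1(1)=-\frac t3+\frac S3,\qquad\hat C_2(1)\ge b^*+\frac{S_+-1/3}{6},\tag{11}$$

with equality in the second relation when $c\in\mathcal B$.

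**A solution of Subset Sum gives entry.** Suppose $\sum_ja_jl_j=t$. For $\xi\in[-1/4,1/4]$, start from $(z_0,x_0)=(0,\xi)$. Apply (9) with these $l_j$, and then Lemma A.1(b). This gives $c(\xi)\in\mathcal B$, continuous in $\xi$, at which all $z_j$ and $x_j$ take the constructed values.

By (10), $|y_0+t|\le1/4$ for every such $\xi$. So $S=\xi+y_0+t$ vanishes at some $\xi$, by the intermediate value theorem. At that point $S_+=|\xi|<1/3$. By (11) and Lemma A.1(a), waiting and type 1 are both best at $(1,1)$, and type 1 is the only best action at $(2,1)$.

By Lemma A.2, $c(\xi)$ clears a supply in $(0,1/2)$. By (2), every optimal rate at that supply has $\Psi_2^{(1)}(1)=1/10$.

**Entry gives a solution of Subset Sum.** Suppose an optimal rate at some $\rho\in(0,1/2)$ has $\Psi_2^{(1)}(1)>0$. Let $c$ be any vector that clears $\rho$. By (2), type 1 is best at $(2,1)$. So $c$ is regular, and (11) gives $S_+\le1/3$.

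If $S<0$, type 1 would be the only best action at $(1,1)$. That would force $|\Psi^{(1)}|\ge9/10>\rho$. Hence $S\ge0$, and

$$|z_0|+|x_0|+|y_0+t|=2S_+-S\le\frac23 .$$

Thus (10) applies, and it yields $l\in\{0,1\}^m$ with

$$\Big|t-\sum_ja_jl_j\Big|\le\frac23+\frac14<1 .$$

The left side is an integer, so it is zero. ∎

### Proof of Corollary 5.1

Take the model of Theorem 3.2, remove type 2, and replace the gain at $(2,T)$ by a variable $h$. For $c\in\mathcal B$, use the penalty $c_1$ and set $h=2\kappa+c_1-c_2$. By Lemma A.1(a), this single-type model has the same values as the two-type model at $c$.

Raising the penalty with $h$ fixed moves $c$ in the direction $(1,1)$. By (5) and (6), this strictly increases $z_1$. So $h$ is one-to-one on $\{c\in\mathcal B:z_1=0\}$, and $I(1,1)=c_1$ on each of the $N=(n-1)^{T-2}$ segments constructed there. At an end with $x_1=-1$, continuity gives $I(2,1)>c_1$. At an end with $x_1=1$, it gives $I(2,1)<c_1$.

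The segments map to $N$ disjoint intervals of $h$, and $I(2,1)-I(1,1)$ has opposite signs at the two ends of each. ∎
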